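\documentclass[12pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Weight Threshold for Borda Manipulation with Two Manipulators and Two Non-Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Borda rule, a vote gives each candidate one point for every candidate ranked below it, and the largest total wins. We consider elections with two manipulators and two non-manipulators, where one non-manipulator has a fixed rational weight $w>0$ and the other three voters have weight $1$. Counting a tie for first place as a success, Shen, Tang and Deng proved that a manipulation can always be found efficiently when $w\le 1$, and that the problem is NP-complete when $w>1$. Their hardness proof uses different constructions for different ranges of $w$. We give one short reduction, from the same matching problem, that covers every rational $w>1$. The filler candidates are arranged in a rectangular grid, and a single inequality bounds all their scores.
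\end{abstract}

\section{Introduction}

A voting rule turns the rankings of several agents into one collective choice. By the Gibbard--Satterthwaite theorem, every nondictatorial deterministic rule with at least three possible outcomes sometimes rewards a voter for misreporting her ranking \citep{gibbard,satterthwaite}. One may still hope that such a \emph{manipulation} is hard to compute, and ask how small an electorate suffices to make it so.

For the Borda rule, very few voters suffice. \citet{davies} and \citet{betzler} showed that unweighted manipulation by two voters is NP-hard, the latter with only three non-manipulators. \citet{shen} then studied two manipulators of weight $1$ facing two non-manipulators of weights $w$ and $1$, with ties resolved in the manipulators' favor. They showed that the problem is easy for $w\le 1$ and NP-complete for every fixed rational $w>1$.

In this paper, we give a simpler proof of that theorem. The reduction encodes a numerical matching instance in $m$ candidates. It also needs many \emph{filler} candidates, and the main difficulty is to keep every filler from winning. \citet{shen} do this with one construction for $w\ge 3$ and another for $1<w<3$, which they precede by a third for $w=2$. The construction for $1<w<3$ involves several exceptional groups of fillers, a sequence of groups with alternating offsets, and a set of leftover fillers, all estimated separately.

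Our contribution is to replace these arrangements by a grid with $\lceil 2/(w-1)\rceil$ columns. Two voters rank the grid row by row, and the other two rank it column by column. The points that a filler earns against the other fillers are then a linear function of its two coordinates, and the required bound takes one line. There is no case distinction on $w>1$ or on the filler, and all parameters are explicit. The only result we use without proof is the NP-hardness of the matching problem \citep{yu}, which is also the starting point of the three reductions cited above.

\paragraph{Related Work}

\citet{bartholdi} showed that a lone manipulator can solve her problem under Borda greedily, and \citet{conitzer} proved hardness for weighted coalitions. \citet{zuckerman} analyzed a greedy algorithm that needs at most one manipulator more than the optimum in the unweighted case.

The work closest to ours is that of \citet{shen}, and we keep the parts of it that are already simple. The algorithm in Section~\ref{sec:easy} is theirs. So is the encoding of the target sums, in which the weighted voter ranks the $m$ encoding candidates first and the other non-manipulator adjusts their scores, rounding down. The counting argument in Lemma~\ref{lem:onlyif} is common to the earlier reductions. For $w\ge3$ our grid has one column and gives the same ordering of fillers that Shen et al.\ use in that range. Numbering a grid by rows and by columns is a classical device, familiar from magic squares. Ballots made of blocks with cancelling offsets have also been used to produce prescribed ties under Borda; see \citet[Lemma~1]{karpov} and the work of Kelly and Qi discussed there.

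\section{Preliminaries}

An election has a set $C$ of $z$ candidates, one of which is the distinguished candidate $c^*$. We identify a vote with the bijection $C\to\{0,\dots,z-1\}$ that sends each candidate to the number of candidates ranked below it. The non-manipulators $N_1,N_2$ cast votes $v_1,v_2$, and the manipulators $M_1,M_2$ cast votes $t_1,t_2$. Voter $N_1$ has a fixed weight $w\in\mathbb Q_{>0}$, so the total score of a candidate $c$ is
\[
F(c)=w\,v_1(c)+v_2(c)+t_1(c)+t_2(c).
\]
Note that $v_1$ records points \emph{before} multiplication by $w$.

A manipulation $(t_1,t_2)$ is \emph{successful} if $F(c)\le F(c^*)$ for all $c\in C$. Following \citet{shen}, we write 2-2BM for the problem of deciding, given $C$, $c^*$, $v_1$ and $v_2$, whether a successful manipulation exists. The problem is in NP, with $(t_1,t_2)$ as a certificate.

\section{Finding a Manipulation for $w\le 1$}\label{sec:easy}

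We include the easy half of the theorem for completeness.

\begin{theorem}[\citealp{shen}]\label{thm:easy}
If $0<w\le1$, every instance of 2-2BM has a successful manipulation, and one can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $M_j$ rank $c^*$ first and the other candidates in the order opposite to that of $N_j$. For $c\ne c^*$ we have $v_j(c)+t_j(c)\le z-1$ for $j=1,2$. Since $w\le 1$, this gives $F(c)\le 2(z-1)\le F(c^*)$.
\end{proof}

\section{Hardness for $w>1$}\label{sec:hard}

We reduce from 2-numerical matching with target sums (2NMTS), with values counted from zero.

\begin{definition}[2NMTS]
An instance consists of integers $0\le a_1\le\dots\le a_m\le 2m-2$ whose sum is $m(m-1)$. A solution is a pair of bijections $\sigma,\pi:\{1,\dots,m\}\to\{0,\dots,m-1\}$ with $\sigma(i)+\pi(i)=a_i$ for all $i$. The question is whether a solution exists.
\end{definition}

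This problem is NP-hard by a theorem of \citet{yu}. Their statement is that, given integers $u_1,\dots,u_m,e$ with $\sum_i u_i+m(m+1)=me$, it is NP-hard to decide whether two permutations $\lambda,\mu$ of $\{1,\dots,m\}$ satisfy $u_i+\lambda(i)+\mu(i)=e$ for all $i$. To obtain our form, put $a_i=e-u_i-2$ and sort. An instance with some $a_i$ outside $[0,2m-2]$ has no solution, and may be replaced by the unsolvable instance $(0,0,6,6)$.

\begin{theorem}[\citealp{shen}]\label{thm:hard}
For every fixed rational $w>1$, 2-2BM is NP-complete.
\end{theorem}

Given an instance $a_1,\dots,a_m$ of 2NMTS, let
\[
p=\lceil (w+3)(m+1)\rceil,\qquad q=\left\lceil\frac{2}{w-1}\right\rceil,\qquad D=pq.
\]
The candidates are $c^*$, $c_1,\dots,c_m$ and $D$ fillers, so each vote hands out the points $0,\dots,D+m$.

\paragraph{Construction for $c^*,c_1,\dots,c_m$}
Set
\[
v_1(c^*)=\left\lfloor D-\frac{D+m}{w}\right\rfloor,\qquad v_2(c^*)=0.
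\]
The largest total that $c^*$ can reach is $F^*=w\,v_1(c^*)+2(D+m)$, and it satisfies
\begin{equation}\label{eq:F}
w(D-1)+D+m\;<\;F^*\;\le\; wD+D+m.
\end{equation}
For $1\le i\le m$, set
\[
v_1(c_i)=D+i,\qquad v_2(c_i)=\lfloor F^*-w(D+i)\rfloor-a_i.
\]
Since $v_2$, $t_1$ and $t_2$ take integer values, this choice ensures that
\begin{equation}\label{eq:gap}
F(c_i)\le F^*\quad\Longleftrightarrow\quad t_1(c_i)+t_2(c_i)\le a_i.
\end{equation}

We check that the points assigned by each voter are distinct and in range. For $N_1$, the inequality $(w-1)D\ge 2p>m$ gives $0\le v_1(c^*)<D$. For $N_2$, the values $v_2(c_i)$ strictly decrease with $i$, because $w>1$ and the $a_i$ are nondecreasing. By \eqref{eq:F}, $a_m\le 2m-2$ and $D\ge p$, the extreme values satisfy
\[
v_2(c_1)<D+m,\qquad v_2(c_m)>D-w(m+1)-m+1>0=v_2(c^*).
\]

\paragraph{Construction for the fillers}
Name the fillers by the cells $(r,s)$ of a grid, with row index $0\le r<p$ and column index $0\le s<q$. Table~\ref{tab:grid} specifies an order of the fillers for each voter. By division with remainder, each of its four expressions is a bijection from the grid onto $\{0,\dots,D-1\}$.

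\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Voter & Fillers below $(r,s)$ & Order, from the bottom up\\
\midrule
$M_1$ & $qr+s$ & row by row\\
$N_1$ (weight $w$) & $D-1-(qr+s)$ & the reverse of $M_1$\\
$N_2$ & $ps+r$ & column by column, first column first\\
$M_2$ & $p(q-1-s)+r$ & column by column, last column first\\
\bottomrule
\end{tabular}
\caption{The four orders of the fillers.}
\label{tab:grid}
\end{table}

Each non-manipulator puts the fillers into her $D$ unused positions, in her order from the table. The orders for $M_1$ and $M_2$ are not part of the instance and are needed only in Lemma~\ref{lem:if}. This completes the construction. For fixed $w$ it has $O(m)$ candidates and takes polynomial time.

\begin{lemma}\label{lem:onlyif}
The constructed election has a successful manipulation only if the 2NMTS instance has a solution.
\end{lemma}

\begin{proof}
A successful manipulation has $F(c_i)\le F(c^*)\le F^*$, so $t_1(c_i)+t_2(c_i)\le a_i$ for all $i$ by \eqref{eq:gap}. Each manipulator gives distinct nonnegative integers to $c_1,\dots,c_m$. Hence
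\[
m(m-1)=2\sum_{k=0}^{m-1}k\;\le\;\sum_{i=1}^m\bigl(t_1(c_i)+t_2(c_i)\bigr)\;\le\;\sum_{i=1}^m a_i=m(m-1).
\]
Both inequalities are therefore equalities. By the first, each manipulator gives these candidates exactly the points $0,\dots,m-1$. By the second, $t_1(c_i)+t_2(c_i)=a_i$ for all $i$. So $\sigma(i)=t_1(c_i)$ and $\pi(i)=t_2(c_i)$ form a solution.
\end{proof}

\begin{lemma}\label{lem:if}
The constructed election has a successful manipulation if the 2NMTS instance has a solution.
\end{lemma}

\begin{proof}
Let $(\sigma,\pi)$ be a solution. The manipulators rank $c^*$ first, fill their last $m$ positions by setting $t_1(c_i)=\sigma(i)$ and $t_2(c_i)=\pi(i)$, and put the fillers in between, in the orders of Table~\ref{tab:grid}. Then $F(c^*)=F^*$, and $F(c_i)\le F^*$ for all $i$ by \eqref{eq:gap}.

Now consider a filler $(r,s)$. The fillers ranked below it contribute the weighted sum of the four entries of Table~\ref{tab:grid} to its score. Since $(w-1)q\ge2$, this sum is
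\[
w(D-1)-(w-1)(qr+s)+D-p+2r\;\le\; w(D-1)+D-p.
\]
The four voters have total weight $w+3$, so the $m+1$ other candidates contribute at most $(w+3)(m+1)\le p$. The total score of the filler is thus at most $w(D-1)+D$, which is less than $F^*$ by \eqref{eq:F}.
\end{proof}

Lemmas~\ref{lem:onlyif} and~\ref{lem:if} show that the reduction is correct. As 2-2BM is in NP, Theorem~\ref{thm:hard} follows.

\section{Conclusion}

We have reproved the theorem of \citet{shen} that 2-2BM, for a fixed rational weight $w>0$, is in P when $w\le1$ and NP-complete when $w>1$. The grid also shows why any excess weight is enough for hardness. From one row to the next, a filler gains $2$ points against the other fillers from $N_2$ and $M_2$, and loses $(w-1)q$ points from $N_1$ and $M_1$. Whenever $w>1$, long enough rows make the loss cover the gain.

As Shen et al.\ observe, a voter of integer weight can be split into identical voters of weight $1$. Taking $w=k-1$, our proof therefore also gives NP-hardness of unweighted Borda manipulation with two manipulators and any fixed number $k\ge3$ of non-manipulators. The three-vote theorem of \citet{betzler} corresponds to a grid with two columns. We do not address the broader conjecture of Shen et al., which concerns arbitrary numbers of weighted voters on both sides.

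\end{document}
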